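# The planted clique threshold of spectral upper bounds on the theta function

Claude

*Autonomous unpublished manuscript*

## Abstract

Feige and Grinberg bound the theta function of a graph by filling the free entries of Lovász's matrix from a spectral function of the adjacency matrix, possibly recursively. They ask whether the resulting graph parameters help to detect planted cliques. We determine the clique size at which the leading term of such a parameter can first respond to planting.

We consider all matrices built from the normalized $\pm1$ adjacency matrix by a fixed sequence of linear combinations, diagonal extractions, Lipschitz piecewise smooth spectral functions, and entrywise multiplications by the adjacency matrix. Planting a clique of size at most $(\sqrt2-1)\sqrt n$ in $G_{n,1/2}$ changes each of the resulting parameters by only $o(\sqrt n)$, in probability. For every $c>\sqrt2-1$, one of them is with high probability $(2+o(1))\sqrt n$ on $G_{n,1/2}$, and above $3\sqrt n$ once a clique of size $c\sqrt n$ is planted. For each number of nested entrywise multiplications, we also find the exact threshold at which an outlier eigenvector can correlate with the clique. The first three thresholds are $\sqrt n$, $\sqrt{n/2}$ and $0.593\ldots\sqrt n$. Our lower bound does not address tests based on lower order terms.

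## 1 Introduction

The theta function of Lovász [Lov79] gives an efficiently computable upper bound $\bar\vartheta(G)$ on the clique number $\omega(G)$. It is the minimum of the largest eigenvalue over a family of matrices, so any rule for choosing one of these matrices gives another upper bound.

Feige and Grinberg [FG25] proposed a class of such rules, with two purposes. One was to improve the bound $2\sqrt n$ for $G_{n,1/2}$. Potechin and Xu [PX26] have since proved that the correct value is $(1+o(1))\sqrt n$. The other was to obtain new tests for the planted clique problem, and this is the subject of the current paper. We show that the rules can be extended to detect cliques well below $\sqrt n$, and that to leading order they stop at exactly $(\sqrt2-1)\sqrt n$.

### 1.1 Background on spectral upper bounds

Let $A$ be the $\pm1$ adjacency matrix of $G$, with zero diagonal, and let $\hat A=A/\sqrt n$. The value $\bar\vartheta(G)$ is the minimum of $\lambda_1(M)$ over symmetric matrices $M$ that equal 1 on the diagonal and on the edges. Write $\circ$ for the entrywise product. For a symmetric $Z$, the matrix

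$$Y(Z)=\tfrac12\big(Z-\mathrm{Diag}(Z)-A\circ Z\big)$$

agrees with $Z$ on the non-edges and is zero elsewhere. Hence

$$\vartheta_Z(G):=\lambda_1\big(I+A+\sqrt n\,Y(Z)\big)\ \ge\ \bar\vartheta(G)\ \ge\ \omega(G).$$

In [FG25], $Z$ has the eigenvectors of $A$ or, in the recursive version, those of a previously constructed matrix. A lower bound needs some restriction on the eigenvalues of $Z$, since an arbitrary choice could encode the output of any algorithm. We require them to be given by a fixed function, and we allow the operations to be combined freely.

**Definition 1.1.** A function $f:\mathbb R\to\mathbb R$ is *admissible* if it is Lipschitz, and continuously differentiable outside a finite set. *Programs* are the symmetric matrix valued functions of a graph generated by the following rules.

1. $I$ and $\hat A$ are programs of depth 0.
2. If $X_1,X_2$ have depth at most $d$, then so do $t_1X_1+t_2X_2$, $\mathrm{Diag}(X_1)$, and $f(X_1)$ for admissible $f$. Here $f$ acts on the eigenvalues.
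3. If $X$ has depth at most $d$, then its *mask* $A\circ X$ has depth at most $d+1$.

The steps, scalars and functions do not depend on $n$.

The main choice in [FG25] is the program $Z=-|\hat A|$, and the recursion there uses $f(x)=2\min(x,0)$. In both cases we split the spectrum at 0, where [FG25] splits it at the median. We do not require the "small average" or pseudorandomness properties used there.

### 1.2 The planted clique problem

Let $G\sim G_{n,1/2}$, and let $K$ be an independent uniformly random set of $k\ge1$ vertices. Let $G'$ be obtained from $G$ by completing $K$ to a clique. Throughout, $k/\sqrt n\to c\in[0,\infty)$ and $v=\mathbf 1_K/\sqrt k$. For a matrix valued function $X$ of a graph we write

$$X=X(G),\qquad X'=X(G'),\qquad \Delta X=X'-X.$$

The inequality $\vartheta_Z(G')\ge k$ cannot give a test when $c<1$, because $\vartheta_Z(G)\ge(1-o(1))\sqrt n$ already. Nevertheless, these parameters can detect smaller cliques.

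**Theorem 1.1.**

1. *If $c\le\sqrt2-1$, then for every program $Z$, $\ (\vartheta_Z(G')-\vartheta_Z(G))/\sqrt n\to0$ in probability.*
2. *If $c>\sqrt2-1$, then for every constant $\Lambda$ there is a program $Z$ such that, with high probability, $\vartheta_Z(G)=(2+o(1))\sqrt n$ and $\vartheta_Z(G')\ge\Lambda\sqrt n$.*

### 1.3 A related problem: the number of rounds

Theorem 1.1 follows from sharper statements for each depth. Define

$$s_0(c)=c^2,\qquad s_{d+1}(c)=c^2+\sum_{m\ge2}s_d(c)^m\in[0,\infty],\tag{1}$$

and let $c_d$ be the unique solution of $s_d(c_d)=1$. Then $c_0=1$, $c_1=1/\sqrt2$ and $c_2=0.593\ldots$.

The sequence $s_d(c)$ is nondecreasing in $d$. It stays below 1 exactly when $s=c^2+s^2/(1-s)$ has a solution in $[0,1)$. With $u=1-s$ this equation reads $c^2=3-2u-1/u$, and the right hand side has maximum $3-2\sqrt2=(\sqrt2-1)^2$. So $c_d>\sqrt2-1$ for all $d$, and $c_d\to\sqrt2-1$.

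**Theorem 1.2.** *Let $c<c_d$, and let $X$ be a program of depth at most $d$.*

1. *For every fixed $i$, the $i$th largest eigenvalues satisfy $\lambda_i(X')-\lambda_i(X)\to0$ in probability.*
2. *$|\mathbb E\,v^TX'v|\le\kappa\,(\mathbb E\|X\|_F^2/n)^{1/2}+o(1)$, where $\kappa^2=c^2+1/(1-s_d(c))$.*
3. *Suppose that the expected number of eigenvalues of $X$ above a constant $b$ is $o(n)$. Then for every $\varepsilon>0$, the projection of $v$ on the eigenvectors of $X'$ with eigenvalues above $b+\varepsilon$ tends to 0 in probability.*

**Theorem 1.3.** *Let $c>c_d$. There is a constant $\theta>1$ with the following properties.*

1. *There is a program $X$ of depth at most $d$ such that for every $\varepsilon>0$, the following hold with high probability. Both $X$ and $X'$ have $O_\varepsilon(1)$ eigenvalues above $2+\varepsilon$. The projection of $v$ on the eigenvectors of $X'$ with eigenvalues within $\varepsilon$ of $\theta+1/\theta$ has squared norm at least $1-\theta^{-2}-\varepsilon$.*
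2. *There is a program $F$ of depth at most $d+1$ such that $\|F\|\to0$ and $\|F'-\rho vv^T\|\to0$ in probability, for a random $\rho\in[1-\theta^{-2}-o(1),1]$. With high probability, $K$ can be recovered exactly from $G'$ and the top eigenvector of $F'$.*
3. *For every $\Lambda$ there is a program $Z$ of depth at most $d+1$ such that, with high probability, $Z(G)=0$ and $\vartheta_Z(G')\ge\Lambda\sqrt n$.*

Applying Theorem 1.2 to $X=\hat A+Y(Z)$ gives part 1 of Theorem 1.1. It also shows that one round of the construction, with $Z=f(\hat A)$, does not respond to cliques with $c<1/\sqrt2$. Part 2 of Theorem 1.1 follows from Theorem 1.3 and $\lambda_1(A)=(2+o(1))\sqrt n$ [FK81].

### 1.4 Related work

The threshold $c_0=1$ is the familiar transition for a rank one perturbation of a Wigner matrix [FP07]. In the Gaussian version of the problem, no test based on the eigenvalues of the input achieves strong detection below it [MRZ15]. Ma and Kunisky [MK25] ask how far one can get by modifying the matrix. In the Gaussian version, they add a diagonal matrix computed from the degrees, and obtain a threshold evaluated numerically as about $0.76$. Message passing reaches $1/\sqrt e=0.606\ldots$ in nearly linear time [DM15], and $c_2$ is already below this value.

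For every $c>0$ the clique can be found in polynomial time [AKS98]. Kunisky and Mao [KM26] improve the tradeoff between $c$ and the running time, with thresholds given by growth rates of families of graphs. We claim no improvement in this tradeoff. Our contribution is a matching construction and unconditional lower bound for a class of matrices. We know of no earlier lower bound for nested masks and spectral functions.

Technically, the closest work is [PX26]. We use graph matrices [AMP20], and our chains and blocks are built by the same two operations as the backbone and correction shapes of [PX26]. Lemma A.2 and part 1 of Lemma B.1 are versions of their product formula and sharp norm bound. We give short proofs, because we need error terms that remain controlled under masking and planting.

The creation operators in Appendix B are modeled on free Fock space [VDN92]. The second moment sums are in the spirit of the low degree method [HS17]. Step 3 of Lemma C.2 adapts a closability argument from the theory of Dirichlet forms [BH91].

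### 1.5 Relevant background in matrix theory

We write $\|\cdot\|$ for the operator norm, and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product. We use Weyl's inequality and the Hoffman–Wielandt inequality. If symmetric matrices $B,\tilde B$ have orthonormal eigenpairs $(\lambda_j,u_j)$ and $(\tilde\lambda_i,\tilde u_i)$, then

$$\|g(\tilde B)-g(B)\|_F^2=\sum_{i,j}|g(\tilde\lambda_i)-g(\lambda_j)|^2\langle\tilde u_i,u_j\rangle^2\le\mathrm{Lip}(g)^2\,\|\tilde B-B\|_F^2.\tag{2}$$

*Hypercontractivity* [OD14] states that a polynomial $p$ of degree $b$ in independent uniform signs satisfies $\|p\|_{L^q}\le(q-1)^{b/2}\|p\|_{L^2}$ for $q\ge2$. By Minkowski's inequality this also holds for vector valued $p$. By symmetry, we may apply it with $K$ fixed.

An event is *overwhelming* if its probability is $1-n^{-\omega(1)}$. All our matrices have entries bounded by a power of $n$, so the complement of such an event does not affect limits of expectations.

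### 1.6 Our approach

We first give the intuition for (1). Let $U_0=1$, $U_1=x$ and $U_{m+1}=xU_m-U_{m-1}$ be the Chebyshev polynomials of the semicircle law. Suppose that a matrix looks like a Wigner matrix plus the spike $\theta vv^T$. Applying $U_m$ preserves the typical size of its entries, and gives mean $\theta^m/k$ to the entries inside the clique. Masking then scrambles the signs outside the clique, but leaves the entries inside it unchanged. For each $m\ge2$ we thus get a new spiked matrix, with spike $\theta^m$. In the best linear combination the squares of the spikes add up, and an outlier appears when their sum exceeds 1.

Two difficulties arise in making this rigorous. First, masking is not continuous in the operator norm, so a spectral function cannot simply be replaced by a nearby polynomial. For the lower bound we therefore approximate both $X/\sqrt n$ and the *difference* $\Delta X$ in the Frobenius norm. We then show that for $c<c_d$, a program with $\|X\|_F=o(\sqrt n)$ must have $\|\Delta X\|_F=o(1)$. Applied to the part of the spectrum above the bulk, this says that planting does not move it.

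Second, error terms may create outliers even when there is no clique. We do not rule these out. Instead we show that there are boundedly many and that their eigenvectors are spread out, so one more mask removes them.

### 1.7 Our choice of program

Fix a large integer $L$. Let $\sigma_0=c$ and $\sigma_{r+1}^2=c^2+\sum_{m=2}^L\sigma_r^{2m}$, and define

$$X_0=c\hat A,\qquad X_{r+1}=c\hat A+A\circ\sum_{m=2}^L\sigma_r^m\,U_m(X_r/\sigma_r).\tag{3}$$

As $L\to\infty$ we have $\sigma_d^2\to s_d(c)$. So for $c>c_d$ we can choose $L$ with $\theta:=\sigma_d>1$. The program in part 1 of Theorem 1.3 is $X_d/\theta$, with the polynomials modified outside a bounded interval to make them Lipschitz.

### 1.8 Discussion

Theorem 1.2 concerns changes of order $\sqrt n$ in $\vartheta_Z$. It leaves open the question in [FG25] of whether finer statistics of these matrices detect cliques of size $o(\sqrt n)$. It also does not cover discontinuous spectral functions, such as the one used there for the spectral radius. We do not know whether the threshold $\sqrt2-1$ is attained by the narrower recursion in which each $Z$ is a function of the preceding feasible matrix alone.

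## A Chains and blocks

A *shape* $\gamma$ is a finite simple graph with two terminals, possibly equal, in which only terminals may be isolated. It is *anchored* if every component contains a terminal. Put $\ell(\gamma)=|V(\gamma)|-1$. For an *embedding*, meaning an injective map $\phi:V(\gamma)\to[n]$, let $\chi_\phi=\prod_{xy\in E(\gamma)}A_{\phi(x)\phi(y)}$. Define

$$M_\gamma(i,j)=n^{-\ell(\gamma)/2}\sum_\phi\chi_\phi,$$

where the sum is over embeddings that send the terminals to $i$ and $j$, respectively.

**Definition A.1.** A *chain* is a graph on $\{0,\dots,\ell\}$, with terminals $0$ and $\ell$, that contains the path $0,1,\dots,\ell$ (its *spine*) and has no two edges $\{x,y\},\{z,w\}$ with $x<z<y<w$. A *block* is a chain that contains the edge $\{0,\ell\}$. The reversal of a chain $\gamma$ is denoted by $\gamma^T$.

The chain with $\ell=0$ gives $I$, and the single edge gives $\hat A$. Every chain is a unique concatenation of blocks. Every block other than the single edge is the *closure* $\bar\gamma$ of a unique chain $\gamma$ with at least two blocks, obtained by joining its terminals.

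The single edge has depth 0, the depth of a chain is the maximum depth of its blocks, and closure adds 1 to the depth. Lengths add under concatenation, so (1) gives

$$\sum_{\text{blocks of depth}\le d}c^{2\ell(\beta)}=s_d(c),\qquad\sum_{\text{chains of depth}\le d}c^{2\ell(\gamma)}=\sum_{m\ge0}s_d(c)^m.\tag{4}$$

Let $J$ be the all ones matrix and $\hat J=J/\sqrt n$. Masking acts as follows:

$$A\circ M_\gamma=M_{\bar\gamma},\quad A\circ M_{\bar\gamma}=M_\gamma,\quad A\circ I=0,\quad A\circ\hat A=\hat J-I/\sqrt n,\quad A\circ\hat J=\hat A.\tag{5}$$

The spine is the only Hamiltonian path from $0$ to $\ell$. Indeed, suppose that a path first leaves the spine by jumping from $x$ to $y>x+1$. The vertices between $x$ and $y$ have neighbors only in $[x,y]$, so the path cannot both visit them and end at $\ell$. A block remains connected when any vertex is deleted. A block with $\ell\ge2$ is 2-connected and outerplanar, so it has a unique Hamiltonian cycle.

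Given two embeddings, a vertex in the union of their images is *shared* if it lies in both, and *private* otherwise. Their *pattern* records which vertices are identified. An edge at a private vertex does not cancel in $\chi_\phi\chi_\psi$.

**Lemma A.1.**

1. *For every shape, $\mathbb E\|M_\gamma\|_F^2$ and $\mathbb E\|\Delta M_\gamma\|_F^2$ are $O(n)$.*
2. *If $\gamma$ is anchored, then $\mathbb E\|\Delta M_\gamma\|_F^2=o(n)$, and $\|M_\gamma\|_F^2\le C_\gamma n$ with high probability.*
3. *For chains $\alpha,\gamma$ we have $\mathbb E\langle M_\alpha,M_\gamma\rangle/n\to\mathbf 1[\alpha=\gamma]$, and*
$$\limsup_n|\mathbb E\langle\Delta M_\alpha,\Delta M_\gamma\rangle|\le C_{\alpha,c}\,(\ell(\gamma)+2)^{\ell(\alpha)+1}c^{\ell(\gamma)}.$$

*Proof.* Each inner product is a sum over pairs $\phi,\psi$ that agree on the terminals. We have $\mathbb E\chi_\phi\chi_\psi=0$ unless the two edge sets coincide. This gives the bound on $\mathbb E\|M_\gamma\|_F^2$. Together with the uniqueness of the spine, it also gives the orthonormality of chains.

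Now fix $K$. The expectation of $(\chi'_\phi-\chi_\phi)(\chi'_\psi-\chi_\psi)$ is zero unless both images have an edge inside $K$, and every edge of their symmetric difference is inside $K$. In that case all private vertices are in $K$. A pattern with $m$ shared vertices, a specified $r$ of which lie in $K$, contributes at most

$$4\,(k/\sqrt n)^{\ell(\alpha)+\ell(\gamma)+2-2m+r}\,n^{1-r/2}.$$

This proves part 1.

If we walk in one image from a private vertex, the first shared vertex that we meet is in $K$. So if there is a private vertex, then $r\ge1$ for anchored shapes, by walking to a terminal, and $r\ge2$ for chains, by walking along the spine in both directions. If there is none, the edge inside $K$ gives $r\ge2$. This proves the first claim of part 2. For part 3, only $r=2$ contributes in the limit, we have $m\le\ell(\alpha)+1$, and there are at most $(\ell(\gamma)+2)^{\ell(\alpha)+1}$ patterns.

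Finally, expand $\|M_\gamma\|_F^2/n$ by patterns. If there are $m$ shared vertices and $z$ vertices that do not meet the symmetric difference, the contribution has $L^2$ norm $O(n^{(z-m)/2})$. When the symmetric difference is empty, the contribution is deterministic and $O(1)$. Otherwise, for anchored $\gamma$, the same walk shows that some shared vertex meets it, so $z<m$. ∎

Consider next two embedded chains glued at an end, as in a matrix product, and call their other ends *outer*. After some edges cancel, say that a vertex *vanishes* if it is isolated and not outer. Suppose that the pattern has $m$ shared vertices and that $z$ vertices vanish. Summing over the vanishing vertices shows that the pattern contributes

$$(1+O(1/n))\,n^{(z-m+1)/2}\,M_\zeta,\tag{6}$$

where $\zeta$ is the remaining shape.

**Lemma A.2.** *For a block $\beta$ and a chain $\gamma$,*

$$M_\beta M_\gamma=M_{\beta\gamma}+\mathbf 1[\gamma=\beta^T\gamma_1\text{ for some chain }\gamma_1]\,M_{\gamma_1}+R.$$

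*Here $R$ is a finite sum of terms $O(n^{-1/2})M_\zeta$ with $\zeta$ anchored, and terms $O(1/n)M_\zeta$, all with deterministic coefficients.*

*Proof.* Assume $\ell(\gamma)\ge1$. Only shared vertices can vanish. Let $T$ be the set of shared vertices that do not, so the coefficient in (6) has order $n^{(1-|T|)/2}$. Every shared neighbor of a private vertex is in $T$. Walk along the spine of $\beta$ from its outer end to the first shared vertex $u$. Then $u\in T$, and $u$ is connected to that end in $\zeta$.

Suppose $T=\{u\}$. If $m=1$, we get the concatenation. If $m>1$, the connected graph $\beta-u$ contains a shared vertex and has no edge between a shared and a private vertex. So all its vertices are shared and vanish, and $u$ is the outer end of $\beta$. Thus $\gamma$ contains a copy of $\beta$ that is attached to the rest only through $u$. The spine of $\gamma$ must traverse this copy first, ending at $u$. By uniqueness of the spine, $\gamma=\beta^T\gamma_1$, and there is exactly one such pattern.

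Suppose $|T|=2$, and that $\zeta$ has a component with no terminal. This component has an edge and avoids $u$, so it contains a private vertex. Walking from that vertex along its spine in both directions, we find two vertices of $T$ in the component. This contradicts $|T|=2$, so $\zeta$ is anchored. ∎

The next lemma says that the effect of planting cannot concentrate on a small subspace determined by $G$.

**Lemma A.3.** *For every chain $\gamma$ and every complex matrix $B$ that depends only on $G$,*

$$\mathbb E\|(\Delta M_\gamma)B\|_F^2\le C_{\gamma,c}\big(\mathbb E\|BB^*\|_F^2/n\big)^{1/2}.$$

*Proof.* Let $H=\mathbb E_K[(\Delta M_\gamma)^T\Delta M_\gamma]$. The left hand side equals $\mathbb E\,\mathrm{tr}(HBB^*)$, so it suffices to show that $\mathbb E\|H\|_F^2=O(1/n)$.

Expand $H$ over pairs with $\phi(0)=\psi(0)$. Group the terms by pattern, and by the set $S$ of vertices of the union that fall in $K$. Each $S$ has probability $O(n^{-|S|/2})$, and both images must have an edge inside $S$. The product $(\chi'_\phi-\chi_\phi)(\chi'_\psi-\chi_\psi)$ is a signed sum of four characters. In each of them, an edge that has a private end and is not inside $S$ survives. By (6) and Lemma A.1, it suffices to show that $m+|S|-z\ge3$.

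Give a vertex one point for being shared and one for being in $S$, and deduct one point if it vanishes. The total is $m+|S|-z$. No score is negative, because a private vertex outside $S$ does not vanish.

Let $x\ne y$ be the first and last vertices of $S$ on the spine of $\psi$. Each of them is shared, or is outer, or has a spine neighbor outside $S$. So each scores at least 1. Let $w$ be the last vertex on the spine of $\phi$ that is shared or in $S$. It is outer, or is followed by a private vertex outside $S$, so it does not vanish. Hence $w$ scores at least 1, and it scores 2 if $w\in\{x,y\}$. ∎

## B Operator norms and remainders

**Lemma B.1.** *For every $\varepsilon>0$, the following events are overwhelming.*

1. *$\|\sum_\beta w_\beta M_\beta\|\le2(\sum_\beta w_\beta^2)^{1/2}+\varepsilon$, for any fixed finite real combination of blocks with $w_\beta=w_{\beta^T}$. Also, $\|M_\beta\|\le3$ for any fixed block.*
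2. *$\|\Delta M_\beta-c^{\ell(\beta)}vv^T\|\le\varepsilon$ for any fixed block $\beta$.*

*Proof.* A matrix $N$ whose entries are polynomials of bounded degree in $A$ acts by multiplication on the $\mathbb R^n$-valued functions of $G$. This space has an orthonormal basis of *states* $(i,E)$, where $i$ is a vertex and $E$ is a set of pairs, representing $e_i\prod_{xy\in E}A_{xy}$. Let $\|N\|_*$ be the norm of the compression to states with $|E|\le\log^3n$. For $q=\lceil\log^2n\rceil$ and large $n$,

$$\mathbb E\,\mathrm{tr}(NN^T)^q\le n\|N\|_*^{2q}.$$

By Markov's inequality, $\|N\|\le(1+\varepsilon)\|N\|_*$ is overwhelming. It remains to bound $\|\cdot\|_*$.

In $M_\beta^T$, an embedding $\phi$ *moves* the state $(\phi(0),E)$ to $(\phi(\ell),E\triangle\phi(E(\beta)))$, with weight $n^{-\ell/2}$. The *support* of $(i,E)$ consists of $i$ and the vertices covered by $E$. Let $C$ and $D$ be the sets of vertices of $\beta$ whose images lie outside the initial support and the final support, respectively. Then

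$$0\notin C,\qquad\ell\notin D,\qquad\text{no edge meets both }C\text{ and }D.\tag{7}$$

The last claim holds because an edge that meets $C$ is absent from the initial state, and so is present in the final one.

Suppose that each vertex $x$ is restricted to a set of $n_x$ possible images. For fixed $(C,D)$, at most $\mathrm{polylog}(n)\prod_{x\in C}n_x$ moves leave any state, and at most $\mathrm{polylog}(n)\prod_{x\in D}n_x$ moves enter it. The norm of a matrix is at most the geometric mean of its maximum absolute row and column sums. So these moves have norm at most

$$\mathrm{polylog}(n)\Big(n^{-\ell}\prod_{x\in C}n_x\prod_{x\in D}n_x\Big)^{1/2}.\tag{8}$$

**Part 1.** Let $V=V(\beta)$ and $n_x=n$. By (7) and connectivity, $C$ and $D$ are disjoint and do not cover $V$. The bound (8) is $o(1)$ unless they miss exactly one vertex. Since $\beta$ has no cut vertex, $(C,D)$ is then $(V\setminus\{0\},\emptyset)$ or $(\emptyset,V\setminus\{\ell\})$. Moves of the first kind attach a copy of $\beta$ on new vertices. Call their operator $\mathcal L_\beta$. Moves of the second kind form $\mathcal L_{\beta^T}^*$.

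Let $\mathcal L=\sum w_\beta\mathcal L_\beta$ and $\sigma^2=\sum w_\beta^2>0$. Let $\Pi$ project on the states $(i,E)$ in which $E$ does not cover $i$. Note that $\Pi\mathcal L=0$.

Consider an attaching move from $(i,E)$ to a given state $(j,\tilde E)$. The attached copy is the unique maximal 2-connected subgraph, or bridge, of $\tilde E$ that contains $j$. If $E$ covers $i$, then $i$ is the only cut vertex of $\tilde E$ in this copy. Otherwise the copy is a component of $\tilde E$, and $i$ is a neighbor of $j$ on its Hamiltonian cycle, or the other end of a single edge. Once $i$ is known, uniqueness of the spine determines $\beta$ and $\phi$.

So each state is entered either by one move from outside the range of $\Pi$, or by at most two moves from inside it. At most $n^{\ell(\beta)}$ moves of $\mathcal L_\beta$ leave each state. By Cauchy–Schwarz,

$$\|\mathcal Lx\|^2\le\sigma^2(\|x\|^2+\|\Pi x\|^2).$$

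Consequently

$$2|\langle\mathcal Lx,x\rangle|=2|\langle\mathcal Lx,(I-\Pi)x\rangle|\le\|\mathcal Lx\|^2/\sigma+\sigma\|(I-\Pi)x\|^2\le2\sigma\|x\|^2.$$

This gives $\|\mathcal L+\mathcal L^*\|\le2\sigma$, which is the first claim. The second follows from $\|\mathcal L_\beta\|\le\sqrt2$.

**Part 2.** Fix $K$, and split $M_\beta$ and $M'_\beta$ according to the set $S\subseteq V$ that is mapped into $K$. For $|S|\le1$ the two parts coincide. For $S=V$, the part of $M'_\beta$ is deterministic and equals $c^\ell vv^T+o(1)$ in norm, while the part of $M_\beta$ is $o(1)$ by (8).

In the remaining cases we show that both parts are $o(1)$. The part of $M'_\beta$ is obtained by deleting the edges inside $S$, so we use (7) only for the other edges. A vertex outside $S$ lies in at most one of $C,D$, and $k^2=O(n)$. Hence every vertex contributes $O(n)$ to the products in (8), and it suffices to save a total factor $n^{3/2}$.

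On the Hamiltonian cycle of $\beta$, choose a path with distinct ends in $S$ and with nonempty interior outside $S$. If some terminal is outside $S$, choose the path to contain both terminals. Each end of the path lies in at most one of $C,D$, and so saves a factor $\sqrt n$. If some vertex of the path is in neither set, it saves a further $\sqrt n$.

Otherwise, by (7), the path lies entirely in $C$ or entirely in $D$, and so misses a terminal. By the choice of the path, that terminal is in $S$. It lies in at most one of $C,D$, and saves the third factor $\sqrt n$. ∎

**Definition B.1.** A *remainder* is a matrix $R$ that commutes with relabeling of the vertices, whose entries are polynomials of bounded degree in $A$, and that satisfies

$$\mathbb E\|R\|_F^2=O(1),\qquad\mathbb E\|\Delta R\|_F^2=o(1),\qquad\|R\|_F\le C\text{ with high probability},$$

for some constant $C$. We write $P\equiv Q$ if $P-Q$ is a remainder. Let $\mathcal P_d$ consist of all $P\equiv\sum p_\gamma M_\gamma$, where the sum is a finite real combination of chains of depth at most $d$, with coefficients independent of $n$.

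**Lemma B.2.** *The set $\mathcal P_d$ is an algebra. The remainders form an ideal in it, closed under transposition and masking. Every $P\in\mathcal P_d$ is congruent to a polynomial in block matrices of depth at most $d$.*

*Proof.* For any $X$ we have $\Delta(A\circ X)=\Delta A\circ X+A'\circ\Delta X$. Since $K$ is independent of $G$,

$$\mathbb E\|\Delta A\circ X\|_F^2\le4(k/n)^2\,\mathbb E\|X\|_F^2.\tag{9}$$

So masks of remainders are remainders. Transposes clearly are, and so are products of two remainders, by Cauchy–Schwarz and hypercontractivity.

For a block $\beta$, write $\Delta(M_\beta R)=(\Delta M_\beta)R+M'_\beta\Delta R$. The first term tends to 0 in $L^2$ by Lemma A.3, because $\mathbb E\|R\|_F^4=O(1)$. The second does so by Lemma B.1, which also bounds $\|M_\beta R\|_F$. So $M_\beta R$ is a remainder, and by transposition so is $RM_\beta$.

The error term in Lemma A.2 is a remainder, by Lemma A.1. By induction on the number of blocks, chain matrices are congruent to polynomials in block matrices, and conversely. The lemma follows. ∎

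We call a polynomial $P$ in block matrices *tame*. By Lemma B.1, there is then a constant $C$ for which $\|P\|,\|P'\|\le C$ is overwhelming.

## C The lower bound

Throughout this appendix, $c<c_d$. To avoid repeatedly passing to subsequences, we take all limits in $n$ along a fixed free ultrafilter. The ultrafilter is arbitrary, so the conclusions of Theorem 1.2 then hold for ordinary limits. Define two Hilbert seminorms by

$$\|X\|_2^2=\lim_n\mathbb E\|X\|_F^2/n,\qquad\|X\|_\Delta^2=\lim_n\mathbb E\|\Delta X\|_F^2.$$

Let $\mathcal C_d$ be the closure of $\mathcal P_d+\mathbb R\hat J$ under $\|\cdot\|_2+\|\cdot\|_\Delta$, among matrix valued functions of a graph. Both seminorms vanish on remainders. The chain matrices and $\hat J$ are orthonormal for $\|\cdot\|_2$, and $\Delta\hat J=0$.

**Lemma C.1.**

1. *If $X_m\in\mathcal C_d$ is Cauchy for $\|\cdot\|_\Delta$ and $\|X_m\|_2\to0$, then $\|X_m\|_\Delta\to0$.*
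2. *For $X\in\mathcal C_d$ we have $|\lim_n\mathbb E\,v^TX'v|\le\kappa\|X\|_2$, and the variance of $\mathrm{tr}(X)/n$ tends to 0.*

*Proof.* Choose $\tilde c\in(c,c_d)$. By (4), the sum of $\tilde c^{2\ell(\gamma)}$ over chains of depth at most $d$ converges. So for each fixed $\alpha$, the bounds in part 3 of Lemma A.1 are square summable in $\gamma$. By Cauchy–Schwarz and continuity, for every $Q\in\mathcal P_d$,

$$|\langle Q,X\rangle_\Delta|\le C_Q\|X\|_2\qquad\text{for all }X\in\mathcal C_d.$$

Given $\varepsilon>0$, choose $Q$ with $\|X_m-Q\|_\Delta\le\varepsilon$ for all large $m$. Then $\|X_m\|_\Delta^2\le C_Q\|X_m\|_2+\varepsilon\|X_m\|_\Delta$, which proves part 1.

For part 2, note that $\|\mathbb E\,vv^T\|_F^2=O(1/n)$. Hence the functional $\lim_n\mathbb E\,v^TX'v$ is bounded by $O(\|X\|_2)+\|X\|_\Delta$, and is continuous on $\mathcal C_d$. On $M_\gamma$ it equals $c^{\ell(\gamma)}$, because only embeddings into $K$ have nonzero mean. On $\hat J$ it equals $c$. Now apply (4) and Cauchy–Schwarz. The claim about the trace follows by approximation, since the chain matrices and $\hat J$ have deterministic traces. ∎

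**Lemma C.2.** *If $X\in\mathcal C_d$ is symmetric and $f$ is admissible, then $f(X)\in\mathcal C_d$. Moreover, $\|(X-T)_+\|_\Delta\to0$ as $T\to\infty$.*

*Proof.* Choose symmetric tame $P_m$ and scalars $t_m$ such that $P_m+t_m\hat J\to X$ in both seminorms. By Lemma A.3 and transposition, if $Q\in\mathcal P_d$ and $B=B(G)$ satisfies $\|B\|\le b$, then

$$\lim_n\mathbb E\big(\|(\Delta Q)B\|_F^2+\|B\Delta Q\|_F^2\big)\le C_{Q,b}\|B\|_2.\tag{10}$$

**Step 1: smooth functions.** Let $r(x)=1/(z-x)$, with $z$ not real. Approximate $r$ by polynomials, in the $C^1$ norm of an interval that contains the spectra of $P_m$ and $P'_m$. By (2) and Lemma B.2, the real and imaginary parts of $r(P_m)$ lie in $\mathcal C_d$.

The matrices $B_m=r(X)-r(P_m)$ have uniformly bounded norm. Also $\|B_m\|_2\to0$, by (2) and because $r(P_m+t_m\hat J)-r(P_m)$ has rank at most one. To bound $\|B_m\|_\Delta$, fix $Q=P_{m_0}$ and put $\tilde X=X+\Delta Q$ and $\tilde P=P_m+\Delta Q$. The resolvent identity gives

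$$r(\tilde X)-r(\tilde P)=\big(I+r(\tilde X)\Delta Q\big)\,B_m\,\big(I+(\Delta Q)\,r(\tilde P)\big).$$

Use (2) to compare $r(X')$ with $r(\tilde X)$, and $r(P'_m)$ with $r(\tilde P)$. Together with (10) and the tameness of $Q$, this yields

$$\|B_m\|_\Delta\le\mathrm{Lip}(r)\big(\|X-Q\|_\Delta+\|P_m-Q\|_\Delta\big)+C_{Q,z}\|B_m\|_2^{1/2}.$$

Letting $m\to\infty$ and then $m_0\to\infty$ gives $\|B_m\|_\Delta\to0$. So the real and imaginary parts of $r(X)$ lie in $\mathcal C_d$.

Every $g\in C_c^\infty(\mathbb R)$ is a limit of combinations of such functions in the norm $\sup|g|+\mathrm{Lip}(g)$. To see this, convolve $g$ with the Poisson kernel and take Riemann sums. By (2), $g(X)\in\mathcal C_d$.

**Step 2: a measure that describes $\Delta X$.** Using the eigenpairs of $X'$ and $X$, define a measure on $\mathbb R^2$ by

$$\nu_n=\mathbb E\sum_{i,j}(\lambda'_i-\lambda_j)^2\langle u'_i,u_j\rangle^2\,\delta_{(\lambda'_i,\lambda_j)}.$$

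Let $g[x,y]$ denote the divided difference of $g$, extended to the diagonal by the derivative where that exists. By (2), $\mathbb E\|\Delta g(X)\|_F^2=\int g[x,y]^2\,d\nu_n$.

We claim that $\nu_n$ is tight. Let $\Pi_1$ be the spectral projection of $X$ on $|y|>T$, and let $\Pi_2$ be that of $X'$ on $|x|>2T$. The masses of these two regions are $\mathbb E\|(\Delta X)\Pi_1\|_F^2$ and $\mathbb E\|\Pi_2\Delta X\|_F^2$. We have $\|\Pi_1\|_2\le\|X\|_2/T$ and $\|\Pi_2(I-\Pi_1)\|_F\le\|\Delta X\|_F/T$. For $Q=P_m$,

$$\|(\Delta X)\Pi_1\|_F\le\|\Delta X-\Delta Q\|_F+\|(\Delta Q)\Pi_1\|_F,$$

$$\|\Pi_2\Delta X\|_F\le\|\Delta X-\Delta Q\|_F+\|\Pi_1\Delta Q\|_F+\|\Delta X\|_F\|\Delta Q\|/T.$$

By (10), both masses are small if we take first $m$ and then $T$ large. So $\nu_n$ has a weak limit $\nu$. The claim about $(X-T)_+$ also follows, because the divided difference of $(x-T)_+$ is at most 1, and is zero when $x,y<T$.

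**Step 3: $\nu$ has no atom on the diagonal.** Fix $\lambda$, and let $g\in C_c^\infty$ have derivative 1 at 0. Put $g_\eta(x)=\eta\,g((x-\lambda)/\eta)$. As $\eta\to0$, the continuous functions $g_\eta[x,y]$ stay bounded and converge pointwise to the indicator of $(\lambda,\lambda)$. So $g_\eta(X)$ is Cauchy for $\|\cdot\|_\Delta$, and $\|g_\eta(X)\|_\Delta^2\to\nu\{(\lambda,\lambda)\}$. On the other hand, $\|g_\eta(X)\|_2\to0$. By Lemma C.1, $\nu\{(\lambda,\lambda)\}=0$.

**Step 4: admissible functions.** By mollifying and cutting off, choose uniformly Lipschitz $f_m\in C_c^\infty$ such that $h_m=f-f_m$ tends to 0 locally uniformly, and its derivative tends to 0 outside the finite exceptional set of $f$. By Step 3, $h_m[x,y]$ is continuous $\nu$-almost everywhere, and tends to 0 there. Hence

$$\|h_m(X)\|_\Delta^2=\int h_m[x,y]^2\,d\nu\to0.$$

It remains to show that the $\|\cdot\|_2$ distance from $h_m(X)$ to $\mathbb R\hat J$ tends to 0. By (2) and the uniform Lipschitz bound, it suffices to show this for $X=P+t\hat J$, with $P$ symmetric and tame. We may also replace $P$ by $P^\perp=(I-J/n)P(I-J/n)$, since $\|P-P^\perp\|_2=0$. Then

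$$h_m(P^\perp+t\hat J)=h_m(P^\perp)+\frac{h_m(t\sqrt n)-h_m(0)}{\sqrt n}\,\hat J.$$

The first term tends to 0 in $\|\cdot\|_2$ as $m\to\infty$. The coefficient of $\hat J$ is bounded in $n$, so it has a limit along the ultrafilter. ∎

**Proof of Theorem 1.2.** We first show that every program of depth at most $d$ lies in $\mathcal C_d$. By (9), masking is continuous for $\|\cdot\|_2+\|\cdot\|_\Delta$, so by (5) it maps $\mathcal C_r$ into $\mathcal C_{r+1}$. The map $\mathrm{Diag}$ is a contraction, and sends chain matrices and $\hat J$ to $0$, $I$ or $I/\sqrt n$. Spectral functions are handled by Lemma C.2, which applies at every depth $r\le d$. The claim follows by induction.

Part 2 is now Lemma C.1. For part 3, apply part 2 to $f(X)$, where $f$ is piecewise linear, equal to 0 below $b$ and equal to 1 above $b+\varepsilon$.

For part 1, let $\mu$ be the limit of the expected empirical spectral distribution of $X$. It exists because $\|X\|_2<\infty$. Let $b\in(-\infty,\infty]$ be the supremum of its support.

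Fix $T<b$, and put $g(x)=\min((x-T)_+,1)$. By Lemma C.1, $\mathrm{tr}\,g(X)/n\to\int g\,d\mu>0$ in probability. The same holds for $X'$, since $\|g(X)\|_\Delta<\infty$. So with high probability $\lambda_i(X)$ and $\lambda_i(X')$ both exceed $T$. Weyl's inequality then gives

$$|\lambda_i(X')-\lambda_i(X)|\le\|\Delta(X-T)_+\|_F.$$

If $b=\infty$, we let $T\to\infty$ and use Lemma C.2.

If $b<\infty$, take $T>b$ and write $(x-b)_+=g_T(x)+(x-T)_+$, where $g_T$ is bounded and admissible. We have $\|g_T(X)\|_2^2=\int g_T^2\,d\mu=0$. Lemma C.1, applied to a constant sequence, gives $\|g_T(X)\|_\Delta=0$. Letting $T\to\infty$ shows that $\|(X-b)_+\|_\Delta=0$. By Weyl's inequality, $(\lambda_i(X')-b)_+-(\lambda_i(X)-b)_+\to0$ in probability. Both eigenvalues are at least $b-o(1)$, so part 1 follows. ∎

## D Analysis of the construction

Let $c>c_d$, and let $X_r$, $\sigma_r$ and $\theta$ be as in Section 1.7. In this appendix, $o(1)$ refers to convergence in probability, in the operator norm unless stated otherwise.

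### D.1 The spike

Let $\mathcal B_0$ consist of the single edge. Let $\mathcal B_{r+1}$ consist of the single edge and the closures of all chains made of between 2 and $L$ blocks from $\mathcal B_r$. These sets are closed under reversal, and $\sum_{\beta\in\mathcal B_r}c^{2\ell(\beta)}=\sigma_r^2$.

Let $W_{r,m}=\sum c^{\ell(\gamma)}M_\gamma$, summed over all chains of $m$ blocks from $\mathcal B_r$. By Lemma A.2,

$$W_{r,1}W_{r,m}\equiv W_{r,m+1}+\sigma_r^2W_{r,m-1}\qquad(m\ge1).$$

If $X_r\equiv W_{r,1}$, it follows from Lemma B.2 that

$$\sigma_r^m\,U_m(X_r/\sigma_r)\equiv W_{r,m}.\tag{11}$$

By (3) and (5), this gives $X_{r+1}\equiv W_{r+1,1}$. So by induction these congruences hold for all $r$.

In particular, with high probability the norms of $X_r$ and $X'_r$, for $r\le d$, are at most some constant. We may therefore replace the polynomials in (3) by admissible functions that agree with them on a large interval. With high probability this changes none of the matrices, so we continue to analyze (3).

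Put $X=X_d/\theta=W+R$, where $W=W_{d,1}/\theta$ and $R$ is a remainder. Lemma B.1 gives

$$\|W\|\le2+o(1),\qquad X'=W+R+\theta vv^T+o(1).\tag{12}$$

Since $\|R\|_F\le C$ with high probability, the Hoffman–Wielandt and Weyl inequalities show that $X$ and $X'$ have $O_\varepsilon(1)$ eigenvalues above $2+\varepsilon$.

### D.2 The outlier eigenvectors

Call a vector *flat* if all its entries are $O(n^{-0.4})$. A flat vector $x$ satisfies $\langle x,v\rangle=o(1)$.

**Lemma D.1.** *For a fixed remainder $R$, with high probability $Ru$ is flat for all unit vectors $u$. For a fixed $P\equiv\sum p_\gamma M_\gamma$, with high probability $Pv-p_0v$ is flat, where $p_0$ is the coefficient of $I$.*

*Proof.* By symmetry, each row of $R$ has expected squared norm $O(1/n)$. For a chain with $\ell\ge1$, each entry of $M_\gamma v$ is $(kn^\ell)^{-1/2}$ times a sum of at most $kn^{\ell-1}$ characters, each repeated $O(1)$ times. So its second moment is also $O(1/n)$. Now apply hypercontractivity and a union bound. ∎

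**Proof of Theorem 1.3, part 1.** By (11) and Lemma D.1, $v^TU_m(X)v\to0$ for every $m\ge1$. Hence the spectral measure of $X$ at $v$ converges in moments to the semicircle law, and the vectors $U_m(X)v$ are asymptotically orthonormal. For a fixed $N$, put

$$y=\sum_{m=0}^N\theta^{-m}U_m(X)v.$$

Then $\langle y,v\rangle\to1$ and $\|y\|^2\to\sum_{m\le N}\theta^{-2m}<(1-\theta^{-2})^{-1}$. The Chebyshev recurrence and (12) give

$$\|X'y-(\theta+1/\theta)y\|\le O(\theta^{-N})+o(1).$$

So $y$ is within $O(\theta^{-N}/\varepsilon)+o(1)$ of the span of the eigenvectors whose eigenvalues are within $\varepsilon$ of $\theta+1/\theta$. Taking $N$ large proves the claim. ∎

**Proof of part 2.** Fix $\varepsilon>0$ with $2+3\varepsilon<\theta+1/\theta$. Let $f$ be piecewise linear, equal to 0 below $2+\varepsilon$ and equal to 1 above $2+2\varepsilon$. Put $F=A\circ f(X)$.

Let $u$ be a unit eigenvector of $X'$ with eigenvalue $\lambda\ge2+\varepsilon$. Iterating (12) $N$ times gives

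$$u=\sum_{j<N}\lambda^{-j-1}W^j\big(Ru+\theta\langle v,u\rangle v\big)+(W/\lambda)^Nu+o(1).$$

Each $W^jR$ is a remainder, and each $W^j$ lies in $\mathcal P_d$. So by Lemma D.1, for every $\delta>0$, with high probability every such $u$ is within $\delta$ of a vector $tv+x$ with $x$ flat. Necessarily $t=\langle u,v\rangle+O(\delta)+o(1)$.

Replacing $u$ by $tv+x$ changes $A'\circ uu^T$ by $O(\delta)$ in the Frobenius norm. If $x$ is flat, and $y$ is flat or equal to $v$, then

$$\|A'\circ xy^T\|\le\|x\|_\infty\|A'\|\,\|y\|_\infty=O(n^{-0.4+0.5-0.25})=o(1).\tag{13}$$

Also $A'\circ vv^T=vv^T+o(1)$. Since $\delta$ is arbitrary, $A'\circ uu^T=\langle u,v\rangle^2vv^T+o(1)$.

Summing over the boundedly many outliers gives $F'=\rho vv^T+o(1)$, where $\rho=v^Tf(X')v$. By part 1, $\rho\ge1-\theta^{-2}-o(1)$. For $G$, the same argument without the term $\theta vv^T$ gives $F=o(1)$.

The top eigenvector of $F'$ is thus $\pm v+o(1)$. So its $k$ entries of largest absolute value form a set $S$ with $|S\triangle K|=o(k)$. By Chernoff's bound, with high probability every vertex outside $K$ has at most $0.6k$ neighbors in $K$. Hence $K$ is exactly the set of vertices with at least $0.9k$ neighbors in $S$. ∎

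### D.3 A feasible matrix for the theta function

**Proof of part 3.** Let $\rho_0=1-\theta^{-2}$. Let $g$ be piecewise linear, equal to 0 below $\rho_0/3$ and equal to 1 above $2\rho_0/3$, and put $\Pi=g(F)$. By part 2, with high probability $\Pi=0$, while $\Pi'$ is a rank one projection with $\|\Pi'-vv^T\|_F=o(1)$.

For a constant $t>0$, let

$$Z=t\big((\hat A+\Pi)^2-\hat A^2-\Pi^2\big)=t(\hat A\Pi+\Pi\hat A).$$

After modifying the square function outside a large interval, this is a program of depth at most $d+1$, and $Z(G)=0$ with high probability.

In $G'$ we have $\hat A'v=\frac{k-1}{\sqrt n}v+w$, where $w$ vanishes on $K$ and $w_i=(kn)^{-1/2}\sum_{j\in K}A_{ij}$ for $i\notin K$. With high probability $w$ is flat and $\|w\|=1+o(1)$.

The map $Y$, taken with respect to $G'$, is a contraction for the Frobenius norm. It annihilates $vv^T$, because $K$ is a clique. Together with (13), this gives

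$$Y(Z')=\tfrac t2(wv^T+vw^T)+o(1).$$

This matrix has largest eigenvalue $t/2+o(1)$, and $\|\hat A'\|\le2+c+o(1)$ by Lemma B.1. Therefore

$$\vartheta_Z(G')\ge\big(t/2-2-c-o(1)\big)\sqrt n,$$

and it suffices to take $t=2(\Lambda+c+3)$. ∎
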